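# Identification of Games under No Regret: Random Outcomes as Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study what many independent markets reveal about a finite Bayesian game played by unknown learning algorithms. States are i.i.d., the researcher sees frequencies of actions and of a public outcome, and the algorithms would have no regret under any rule for drawing that outcome. Among games with the same feasible distributions of observables, I characterize observational equivalence exactly. Suppose that outcomes are exogenous given actions, that sometimes nobody trades, and that each agent sometimes trades alone at a positive expected profit. Within a generic class of games, the data then identify the types, their joint distribution, and all expected payoffs up to type-specific scale, including common values. In pricing games and auctions with enough profitable prices relative to types, genericity is unnecessary, and exactly the distribution of belief hierarchies is identified. The number of markets required can grow exponentially with the desired precision.

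**Keywords:** Empirical Games; Regret Minimization; Point Identification; Information Structures; Common Values.

**JEL Classification:** C1; C5; C7; D4; D8.

## 1 Introduction

To evaluate a policy in a market run by algorithms, an economist needs to know what the algorithms maximize and what they observe. Lomys and Magnolfi (2024), henceforth LM, approach this problem by assuming that play has asymptotic no regret (ANR). The frequency of actions then approaches the set of Bayes coarse correlated equilibrium (BCCE) predictions, which bounds the primitives. Since ANR is weaker than equilibrium, replacing equilibrium by learning appears to cost identifying power.

This paper shows that learning can identify far more than equilibrium. An adversarial bandit algorithm does not know the demand system, and it must have no regret under all of them. Meanwhile, chance gives some markets a sales record typical of a different demand system. The algorithms in those markets must behave as they would under that system. Reweighting markets therefore reveals the results of experiments that nobody ran. Choosing the weights is a mechanism design problem, and a well-designed mechanism makes the algorithms disclose their private information.

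Throughout, states are i.i.d., and the researcher observes actions and a public outcome in many independent copies of a market. I assume *robust ANR*: regret vanishes under every rule for drawing the outcome. Standard adversarial bandit algorithms have this property. Algorithms that simply take a known demand system as given generally do not. There are three main results.

First, Theorem 1 gives the exact empirical content of robust ANR. Call a reweighting of outcomes *neutral* if it preserves total probability in every state and at every action profile. Two games with the same feasible distributions of observables are observationally equivalent if and only if no reweighting that is neutral in both separates their equilibrium predictions.

Second, Theorem 2 identifies the whole game. It assumes that outcomes are exogenous given actions and include events in which nobody trades or one agent trades alone. Expected profits from trading alone must be positive and, as holds generically, not proportional across types. Payoffs at all other outcomes are unrestricted. The data then determine the number of types, their joint distribution, and each agent's expected payoff at every profile of actions and types, up to type-specific scale. No covariates, payoff data, or interventions are used. Equilibrium data cannot deliver this conclusion, since a strict equilibrium survives every small change in payoffs.

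Third, Theorem 3 removes genericity in pricing games and first-price auctions with such outcomes. If each agent has at most $L$ types and at least $L(2L+1)$ profitable prices, the data identify exactly the joint distribution of belief hierarchies. They reveal what each algorithm knows about its rivals' costs, what it knows about their knowledge, and so on.

These are identification results, and they rest on rare histories. I give a consistent confidence region for exogenous outcomes and a known regret bound. I also show that resolving a cost to within $\delta$ can require a number of markets exponential in $\delta^{-2}$.

**Related Literature.** Nekipelov, Syrgkanis, and Tardos (2015) and LM derive bounds from low regret on the realized path. Abdel Sadek et al. (2026) show that one no-regret trajectory need not reveal more than the learner's best action. The closest positive result is Zhang et al. (2025), who recover payoffs in complete-information games from arbitrary no-regret learners by paying them and sending them signals. Here the researcher is passive, and private information is among the unknowns.

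Under equilibrium, common and private values are hard to distinguish (Laffont and Vuong, 1996). Somaini (2020) identifies interdependent costs using cost shifters. Magnolfi and Roncoroni (2023) bound payoffs while leaving information unrestricted, and Miyashita (2024) studies identification of information in linear-quadratic-Gaussian games.

Several tools are borrowed. The reweighting is sequential change of measure, familiar from Robins (1986) and, for bandits, from Lai and Robbins (1985) and Fan and Glynn (2021). Recovering a distribution of preferences from choices among lotteries follows Gul and Pesendorfer (2006). Eliciting hierarchies with incentives of decreasing size is due to Abreu and Matsushima (1992); see also Bergemann, Morris, and Takahashi (2017). My construction must also work without transfers, with the given prices as messages, and for coarse equilibria.

**Road Map.** Section 2 sets out the model. Section 3 characterizes observational equivalence. Section 4 treats identification and inference, and Section 5 concludes. Appendix A contains the proofs.

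## 2 Empirical Model

### 2.1 Strategic Interaction

**Stage Game.** Agents $i=1,\dots,I$ have finite action sets $A_i$ with $|A_i|\ge2$. Let $A:=\prod_iA_i$, let $Z$ be a finite set of public outcomes, and let $X:=A\times Z$. These sets are known. A *game* $\lambda$ consists of:

(i) a finite state space $\Theta$ with a full-support distribution $\psi$;

(ii) surjective type maps $t_i:\Theta\to T_i$;

(iii) payoffs $u_i(a,z,\theta)\in\mathbb R$;

(iv) outcome probabilities $s(z\mid a,\theta)>0$.

Signal noise is part of $\theta$, so correlated types and common values are allowed. An agent's type contains everything she knows about the current state.

Let $\Sigma$ be the set of profiles of maps $\sigma_i:T_i\to A_i$, and write $\sigma(\theta):=(\sigma_i(t_i(\theta)))_i$.

**Dynamic Environment.** An *algorithm profile* has a random seed $\xi$. In period $n$, it selects $\sigma_n\in\Sigma$ as a function of $\xi$ and $(\theta_k,a_k,z_k)_{k<n}$. A fresh state $\theta_n\sim\psi$ is then drawn, the agents play $a_n=\sigma_n(\theta_n)$, and $z_n$ is drawn from $s(\cdot\mid a_n,\theta_n)$.

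This covers independent algorithms that see only their own types and realized payoffs. It also allows them to share randomness or observe past states.

#### 2.1.1 Illustration: A Two-Seller Pricing Game

Two sellers observe their own costs, and possibly signals about each other. They post prices $a_1,a_2$. A consumer buys from seller $z\in\{1,2\}$ or leaves, in which case $z=0$. The choice probabilities $s(z\mid a)$ are positive, as with logit demand. A seller earns price minus cost when she sells. This is LM's running example with realized sales.

### 2.2 Robust Asymptotic No Regret

An *outcome rule* is any transition probability $y(z\mid a,\theta)$. Let $\mathbb P_y$ be the law of play when the same algorithms face $y$ in place of $s$, and set

$$U_i^y(a,\theta):=\sum_z y(z\mid a,\theta)\,u_i(a,z,\theta).$$

**Definition 1 (Robust ANR).** *An algorithm profile has robust ANR if, for every outcome rule $y$, agent $i$, type $\tau\in T_i$, and action $b\in A_i$,*

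$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb 1\{t_i(\theta_n)=\tau\}\big[U_i^y((b,a_{-i,n}),\theta_n)-U_i^y(a_n,\theta_n)\big]\le0\quad\mathbb P_y\text{-a.s.}$$

For $y=s$, this is LM's condition. It holds for all $y$ if each type runs a Hannan-consistent bandit algorithm (Cesa-Bianchi and Lugosi, 2006, Chapter 6).

### 2.3 Data-Generating Process

**Assumption 1.** *Independent markets have the same game $\lambda_0$ and the same unknown robust-ANR algorithm profile. In each, the researcher observes the empirical distribution $q_N\in\Delta(X)$ of $(a_n,z_n)_{n\le N}$.*

The seed may select the algorithms, so these can vary randomly across markets. With many markets, the researcher learns the law of $q_N$.

**Definition 2 (Observational Equivalence).** *Two games are observationally equivalent if they admit robust-ANR algorithm profiles under which $q_N$ has the same law for every $N$.*

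Whichever algorithms generate the data, every game in the identified set is observationally equivalent to $\lambda_0$.

## 3 Observational Equivalence under No Regret

### 3.1 Equilibria and Neutral Weights

For $m\in\Delta(\Sigma)$, define

$$q(m,y)(a,z):=\sum_{\sigma,\theta}m(\sigma)\psi(\theta)\mathbb 1\{\sigma(\theta)=a\}\,y(z\mid a,\theta).$$

The *feasible set* is $K(\lambda):=\{q(m,s):m\in\Delta(\Sigma)\}$. It does not depend on payoffs. The gain of type $\tau$ from deviating to $b$ is

$$D^y_{i,\tau,b}(\sigma):=\sum_{\theta:\,t_i(\theta)=\tau}\psi(\theta)\big[U_i^y((b,\sigma_{-i}(\theta)),\theta)-U_i^y(\sigma(\theta),\theta)\big].$$

Call $m$ an *$\varepsilon$-equilibrium under $y$* if $\sum_\sigma m(\sigma)D^y_{i,\tau,b}(\sigma)\le\varepsilon$ for all $i,\tau,b$, and an *equilibrium* if $\varepsilon=0$. This is the coarse notion of Hartline, Syrgkanis, and Tardos (2015). Equilibria exist by Nash's theorem, and each induces a BCCE.

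**Definition 3 (Neutral Weight).** *A function $f:X\to[0,\infty)$ is neutral in $\lambda$ if*

$$\sum_z f(a,z)s(z\mid a,\theta)=1\quad\text{for all }a,\theta.$$

*The product $fs$ is then an outcome rule. Define*

$$Q_f(\lambda):=\{q(m,s):m\text{ is an equilibrium under }fs\}.$$

Give each market the weight

$$W_N^f:=\prod_{n\le N}f(a_n,z_n)=\prod_{x\in X}f(x)^{Nq_N(x)},$$

with $0^0=1$. This weight depends only on $q_N$.

**Lemma 1 (Reweighting).** *Let $f$ be neutral, let $y=fs$, and set $m_N(\sigma):=N^{-1}\sum_{n\le N}\mathbb P_y(\sigma_n=\sigma)$. Then*

$$\mathbb E_s[W_N^fq_N]=q(m_N,y).$$

*Under robust ANR, every limit point of $(m_N)$ is an equilibrium under $y$.*

### 3.2 The Characterization

**Theorem 1 (Observational Equivalence).** *If $\lambda$ and $\lambda'$ are observationally equivalent, then*

$$Q_f(\lambda)\cap Q_f(\lambda')\ne\emptyset\quad\text{for every }f\text{ neutral in both games}.\tag{1}$$

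*Conversely, suppose (1) holds and $K(\lambda)=K(\lambda')$. Then the games admit robust-ANR profiles under which the entire sequence $(a_n,z_n)_{n\ge1}$ has the same law.*

**Discussion.** LM's restrictions concern $f\equiv1$. How much the other weights add depends on how the state affects outcomes.

If $s$ does not depend on $\theta$, every rule $y(z\mid a)$ is available through $f=y/s$. Games with the same such $s$ also have the same feasible set, so (1) is necessary and sufficient.

At the other extreme, suppose the vectors $s(\cdot\mid a,\theta)$, $\theta\in\Theta$, span $\mathbb R^Z$ for every $a$. Only $f\equiv1$ is then neutral, which gives the following.

**Corollary 1.** *Under this spanning condition, two games that differ only in payoffs and have a common equilibrium under $s$ are observationally equivalent.*

For a single seller with binary sales, the corollary applies as soon as her signal shifts the sale probability at every price, however slightly. The exogeneity assumption of Section 4 therefore cannot simply be dropped.

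The converse in Theorem 1 uses algorithms that share a seed and observe past states. A narrower class of algorithms could identify more. Necessity, and hence every positive identification result below, holds for any subclass.

### 3.3 Illustration: A Two-Seller Pricing Game

Suppose two available prices $p_\ell<p_h$ exceed all costs. Fix thresholds $c_1,c_2<p_\ell$ that are not possible costs. Let $y(i\mid a)$ equal $1/2$ if $a_i=p_\ell$, equal $\frac12\frac{p_\ell-c_i}{p_h-c_i}$ if $a_i=p_h$, and equal zero otherwise. Outcome $0$ receives the remaining probability.

Under $y$, seller $i$ has a dominant price. It is $p_\ell$ when her cost is below $c_i$ and $p_h$ otherwise. Lemma 1 gives

$$\Pr(\text{cost}_1<c_1,\ \text{cost}_2<c_2)=\lim_{N\to\infty}\mathbb E_s\Big[W_N^{y/s}\sum_zq_N((p_\ell,p_\ell),z)\Big].$$

Two prices thus identify the joint cost distribution, whatever the sellers know about each other.

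## 4 Econometrics

### 4.1 Identification of Payoffs and Types

**Assumption 2.**

1. *Outcomes are exogenous: $s(z\mid a,\theta)=s(z\mid a)$. The rule $s$ is known and common to the games being compared.*
2. *There are known distinct outcomes $0,z^1,\dots,z^I$. At $0$, all payoffs are zero. At $z^i$, agents other than $i$ receive zero, and $i$'s payoff does not depend on $a_{-i}$.*

The pricing game satisfies this assumption. So does a platform that randomly selects which listings to display, or which bids to admit, after they are submitted. The special outcomes may be arbitrarily rare. At the remaining outcomes, the agents may play any finite Bayesian game.

Define

$$V_i(\tau,b):=\mathbb E[u_i((b,a_{-i}),z^i,\theta)\mid t_i=\tau],\qquad \bar u_i(a,z,t):=\mathbb E[u_i(a,z,\theta)\mid t].$$

A game is *regular* if $V_i>0$ and, for each agent, no two of the vectors $V_i(\tau,\cdot)$ are proportional. Given positivity, regularity fails only on a closed set of payoffs of measure zero.

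**Theorem 2 (Identification of the Game).** *Two regular games satisfying Assumption 2 are observationally equivalent if and only if, after relabeling each agent's types:*

1. *they have the same type sets and the same distribution of type profiles;*
2. *there are constants $c_i(\tau)>0$ such that*
$$\bar u_i'(a,z,t)=c_i(t_i)\,\bar u_i(a,z,t)$$
*for all $i,a,z$ and all $t$ of positive probability.*

No bound on the number of types is assumed, and two actions per agent suffice. Because the dependence of $\bar u_i$ on $t_{-i}$ is recovered, private and interdependent values are distinguished.

### 4.2 Identification of Belief Hierarchies

Regularity excludes sellers who have the same cost but different information about their rivals. To cover them, consider *trading games*. These satisfy Assumption 2 and have

$$u_i(a,z,\theta)=w_i(a,z)\big(v_i(\theta)-p_i(a_i)\big).$$

The functions $w_i$ and $p_i$ are known, with $w_i(a,0)=0$ and $w_i(a,z^j)=\mathbb 1\{i=j\}$. In a first-price auction with random admission, $v_i$ is the value and $p_i$ the bid. For a seller, they are the negatives of cost and price.

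Define hierarchies recursively. Let $h_i^0$ be constant. For $k\ge1$ and each possible value $c$ of the rivals' profile $h_{-i}^{k-1}$, set

$$\mu_\tau^k(c):=\Pr\big(h_{-i}^{k-1}(t_{-i})=c\mid t_i=\tau\big),\qquad \chi_\tau^k(c):=\mathbb E\big[v_i\,\mathbb 1\{h_{-i}^{k-1}(t_{-i})=c\}\mid t_i=\tau\big].$$

Let $h_i^k(\tau):=(h_i^{k-1}(\tau),\mu_\tau^k,\chi_\tau^k)$ and $h_i:=(h_i^k)_{k\ge1}$. The first level records the interim value $\mathbb E[v_i\mid t_i=\tau]$. Under private values, $h_i$ records the agent's value and her hierarchy of beliefs about values, in the sense of Mertens and Zamir (1985).

**Theorem 3 (Identification of Hierarchies).** *Consider two trading games with at most $L$ types per agent. Suppose each agent has at least $L(2L+1)$ actions whose values of $p_i$ are distinct and strictly below all her interim values in both games. The games are observationally equivalent if and only if $(h_1(t_1),\dots,h_I(t_I))$ has the same distribution in both.*

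The only features of information left unidentified are distinctions between types with identical hierarchies.

### 4.3 Confidence Regions and Coverage

Maintain Assumptions 1 and 2.1, and suppose there are $M$ markets. Suppose also that the researcher knows a bound $\varepsilon_N$ on the expectation of every time average in Definition 1, valid under every rule $y(z\mid a)$.

Let $\hat q_y$ be the average of $W_N^{y/s}q_N$ across markets. For $\alpha\in(0,1)$ and $\kappa:=\min_{a,z}s(z\mid a)$, put

$$r:=\frac{\kappa^{-N}}{\alpha}\sqrt{\frac{(N+1)^{|X|}}{M}}.$$

Let $\widehat\Lambda$ contain each game that has, for every $y(z\mid a)$, an $\varepsilon_N$-equilibrium $m$ under $y$ with $\|\hat q_y-q(m,y)\|_1\le r$.

**Proposition 1 (Coverage and Consistency).** *Under these assumptions, $\Pr(\lambda_0\in\widehat\Lambda)\ge1-\alpha$. If $N,M\to\infty$ with $\varepsilon_N\to0$ and $r\to0$, each game not observationally equivalent to $\lambda_0$ is excluded with probability tending to one.*

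This region needs exponentially many markets. In the worst case, so does every method.

**Proposition 2 (Number of Markets).** *One seller chooses between prices $1/2$ and $1$ and sells with probability $1/2$ at either. Her cost is $0$ or $\delta\in(0,1/40]$. For every $N\ge2$, there are robust-ANR algorithms for the two costs, satisfying the bound $\varepsilon_N=9\sqrt{\ln N/N}$, such that any test between the costs with both error probabilities at most $1/4$ requires*

$$M\ge\tfrac12N^{1/(144\delta^2)}.$$

*This holds even if the test sees the complete $N$-period histories of prices and sales.*

## 5 Conclusion

An algorithm that performs well under every demand system reveals how it would behave under demand systems it never faced. With suitable exogenous outcomes and many markets, this identifies regular games up to scale. It also identifies belief hierarchies in trading games with enough profitable prices. Theorem 1 shows which outcome randomness can be used in this way.

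Two questions remain open. One is whether natural classes of algorithms permit estimation with polynomially many markets. The other is what survives when markets differ in persistent, unobserved ways.

# Appendix

## A Proofs for Sections 3 and 4

Primes denote objects of the game $\lambda'$. All norms are $\ell_1$ norms.

### A.1 Proof of Lemma 1

Given the seed, the probability of an $N$-period history is a product of state probabilities, indicators that actions are as prescribed, and outcome probabilities. Only the last factors depend on the rule. Hence $W_N^f$ is the likelihood ratio of $\mathbb P_y$ to $\mathbb P_s$ on these histories, and $\mathbb E_s[W_N^fq_N]=\mathbb E_y[q_N]$. Since $\theta_n$ is independent of $\sigma_n$, this equals $q(m_N,y)$.

Given the seed and the past, the $n$th summand in Definition 1 has mean $D^y_{i,\tau,b}(\sigma_n)$. The summands are bounded, so the reverse Fatou lemma gives

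$$\limsup_N\sum_\sigma m_N(\sigma)D^y_{i,\tau,b}(\sigma)\le0.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

[$\Longrightarrow$] Let $f>0$ be neutral in both games. Since $q(m,fs)=f\cdot q(m,s)$, Lemma 1 gives $q(m_N,s)=q(m_N',s')$ for all $N$. A subsequence along which both $m_N$ and $m_N'$ converge yields (1).

For general $f$, apply this to $(1-\delta)f+\delta$ and let $\delta\downarrow0$. Limits of equilibria are equilibria, because $D^y$ is continuous in $y$.

[$\Longleftarrow$] Write $K$ for the common feasible set. Divide time into blocks $k=k_0,k_0+1,\dots$, each using fresh randomness from the seed. Block $k$ has two phases:

- During $k$ exploration periods, action profiles are drawn uniformly, independently of states.
- During the next $k^2$ periods, the $\sigma_n$ are drawn independently from some $m$, selected after exploration as follows.

**Step 1: Exploration.** Let $\nu_y(\theta,a,z):=\psi(\theta)y(z\mid a,\theta)/|A|$, and let $q_0>0$ be the marginal of $\nu_s$ on $X$. For each $a$, exactly one point of $K$ gives probability one to $a$, and $q_0$ is the average of these points. So $q_0$ is the same in both games.

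Let $H\in X^k$ be the observed exploration history. Let $f_H$ be its empirical distribution divided by $q_0$. Let $\hat\nu$ be the empirical distribution of $(\theta,a,z)$ during exploration. Put $\eta:=k^{-1/4}$, and call the block *exceptional* if

$$\|\hat\nu-f_H\nu_s\|>\eta.$$

Under $s$ and conditional on $H$, the states are independent and $\hat\nu$ has mean $f_H\nu_s$. With $J:=|\Theta||X|$, Hoeffding's inequality gives

$$e_H:=\mathbb P_s(\text{exceptional}\mid H)\le2J\exp(-2\sqrt k/J^2)\tag{2}$$

for *every* $H$. Choose $k_0\ge2$ so that this bound is at most $\epsilon:=k^{-2}$ in both games for all $k\ge k_0$.

**Step 2: Defaults.** Let $d(f)$ be the distance between the $(\theta,a)$-marginals of $f\nu_s$ and $\nu_s$. For $f\ge0$, it vanishes exactly when $f$ is neutral. Say that $\lambda$ is *constrained* at $H$ if $d(f_H)\le2\eta$, and similarly for $\lambda'$.

Choose defaults $m_H,m_H'$ with $q(m_H,s)=q(m_H',s')=:q_H$ as follows.

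- If both games are constrained, let $\bar f$ be a weight nearest to $f_H$ among those neutral in both. By (1), the defaults can be equilibria under $\bar fs$ and $\bar fs'$.
- If only $\lambda$ is constrained, let $\bar f$ be a nearest weight neutral in $\lambda$. Take $m_H$ to be an equilibrium under $\bar fs$, and choose $m_H'$ using $K(\lambda)=K(\lambda')$. The opposite case is symmetric.
- If neither is constrained, take any pair generating the same point of $K$.

**Step 3: The algorithms.** In game $\lambda$, with probability $1-\epsilon$ the profile makes an *ordinary* choice. If the block is not exceptional, it selects $m_H$. Otherwise, it selects an equilibrium under the empirical rule $\hat\nu(z\mid a,\theta)$, defined arbitrarily on empty cells.

Let $\beta_H$ be the law under $s$, given $H$, of the point $q(m,s)$ produced by an ordinary choice, restricted to the exceptional event. It is a finitely supported measure on $K$ of mass $e_H$. Define $\beta_H'$ in the same way.

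With the remaining probability $\epsilon$, the profile draws a point of $K$ from

$$\frac{1-\epsilon}{\epsilon}\,\beta_H'+\Big(1-\frac{1-\epsilon}{\epsilon}\,e_H'\Big)\delta_{q_H}$$

and selects an $m$ generating that point. This is a probability measure because $e_H'\le\epsilon$. The profile for $\lambda'$ is symmetric.

**Step 4: The data have the same law.** Under the true rules, $H$ has law $q_0^{\otimes k}$ in both games. Given $H$, the selected point of $K$ has law

$$(1-\epsilon)(\beta_H+\beta_H')+\big(1-(1-\epsilon)(e_H+e_H')\big)\delta_{q_H}$$

in both games. Given that point, the remaining observations of the block are i.i.d. draws from it. Blocks are independent, so the entire observed sequences have the same law.

**Step 5: Robust ANR.** Fix any rule $y$ in game $\lambda$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\mathbb P_y$-almost surely all late blocks make an ordinary choice and satisfy $\|\hat\nu-\nu_y\|\le\eta$. Consider such blocks.

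In an exceptional block, $m$ is an equilibrium under the empirical rule, which tends to $y$.

In any other block, $\|f_H\nu_s-\nu_y\|\le2\eta$. Since $\nu_y$ and $\nu_s$ have the same $(\theta,a)$-marginal, $\lambda$ is constrained at $H$. Thus $m$ is an equilibrium under $\bar fs$. The weights $f_H$ lie in a fixed compact set, and $d,d'$ are continuous. In both of the first two cases of Step 2, therefore, $\|\bar f-f_H\|\to0$ as $k\to\infty$. Hence $\bar fs\to y$.

In either case, $m$ is an $o(1)$-equilibrium under $y$. Exploration periods have density zero. The strong law for bounded martingale differences now gives Definition 1. The same argument applies to $\lambda'$. ■

### A.3 Proof of Theorem 2

[$\Longleftarrow$] Under conditions 1 and 2, the games have the same equilibria and predictions under every rule $y(z\mid a)$. Apply Theorem 1.

[$\Longrightarrow$] By Theorem 1, for every $y(z\mid a)$ the games have equilibria with the same distribution of actions. I use two facts.

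(a) Suppose $m$ is an equilibrium and $b$ is type $\tau$'s unique best reply to every $\sigma$ in its support. Then $\sigma_i(\tau)=b$ on that support. Indeed, $D^y_{i,\tau,b}(\sigma)$ is nonnegative there, and positive if $\sigma_i(\tau)\ne b$.

(b) A finitely supported signed measure on a positive orthant is determined by its values on the sets $\{\rho:\rho<\zeta\}$, for any dense set of corners $\zeta$. This follows from continuity from below and inclusion–exclusion.

**Step 1: Types.** Fix $a^*\in A$, and label type $\tau$ of agent $i$ by

$$\rho_i(\tau):=\big(V_i(\tau,b)/V_i(\tau,a_i^*)\big)_{b\ne a_i^*}.$$

By regularity, an agent's types have distinct labels. For $x_i\in(0,1]^{A_i}$, let

$$y^x(z^i\mid a):=x_i(a_i)/(2I),$$

with the remaining probability on outcome $0$. Type $\tau$ earns $x_i(b)V_i(\tau,b)/(2I)$ from $b$, whatever her rivals do.

For generic $x$, every type in both games has a unique best action $\sigma_i^x(\tau)$. By (a), it is played in every equilibrium. It equals $a_i^*$ exactly when

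$$\rho_i(\tau)<\big(x_i(a_i^*)/x_i(b)\big)_{b\ne a_i^*}.$$

These corners are dense in the positive orthant. The probability of $a^*$ agrees across the games, so by (b) the joint laws of labels agree. This proves condition 1.

Matched types have proportional vectors $V_i(\tau,\cdot)$, so the matching does not depend on $a^*$. Rescale each type's payoffs in $\lambda'$ so that $V_i'=V_i$. This leaves equilibria unchanged.

**Step 2: Payoffs.** Fix $i$, any $a^*$, an outcome $z^*\ne0$, and a generic $x_{-i}$. Define

$$G_\tau:=\mathbb E\big[u_i(a^*,z^*,\theta)\,\mathbb 1\{\sigma_{-i}^x(\theta)=a_{-i}^*\}\mid t_i=\tau\big].$$

Modify $y^x$ at the single profile $a^*$ by moving probability $\epsilon x_i(a_i^*)/(2I)$ from $0$ to $z^*$. For small $\epsilon>0$, uniformly in $x_i$, each rival type's action under $\sigma^x$ remains her unique best reply to every strategy profile. By (a), the rivals play these actions.

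Type $\tau$ of agent $i$ then earns

$$\frac{x_i(b)}{2I}\big(V_i(\tau,b)+\epsilon\,\mathbb 1\{b=a_i^*\}G_\tau\big)$$

from action $b$. The term in parentheses is positive for small $\epsilon$. Varying $x_i$ as in Step 1 shows that the perturbed label

$$\Big(\frac{V_i(\tau,b)}{V_i(\tau,a_i^*)+\epsilon G_\tau}\Big)_{b\ne a_i^*}$$

has the same law in both games. For small $\epsilon$, the perturbed labels of both games lie in disjoint neighborhoods of the distinct points $\rho_i(\tau)$. They must therefore agree type by type, so $G_\tau=G_\tau'$.

Now vary $x_{-i}$ and apply (b) to the signed measure with mass $\Pr(t_{-i}\mid\tau)\,\bar u_i(a^*,z^*,(\tau,t_{-i}))$ at $\rho_{-i}(t_{-i})$. These masses agree across the games. Together with condition 1, this gives $\bar u_i'=\bar u_i$ after rescaling. ■

### A.4 Proof of Theorem 3

For each agent, pool the types of the two games, giving at most $2L$ types. A *level-$k$ class* is the set of her pooled types with a given value of $h_i^k$. These finite partitions become finer with $k$. So for some $\bar k\ge1$, the level-$\bar k$ classes are exactly the classes of equal hierarchies.

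[$\Longleftarrow$] Fix $y(z\mid a)$. If rivals' strategies depend only on their hierarchies, a type's interim payoffs depend on her type only through $(\mu_\tau^{\bar k+1},\chi_\tau^{\bar k+1})$. They therefore depend only on her hierarchy.

Take a Nash equilibrium of the finite game whose players are the level-$\bar k$ classes, with these payoffs. It induces an equilibrium in both original games. The action distributions agree because the laws of hierarchies agree. Apply Theorem 1.

[$\Longrightarrow$] I construct one rule $y(z\mid a)$ under which equilibrium actions reveal hierarchies in both games.

Let $\Gamma(n):=n(n+1)/2$. For positive integers $n_1,\dots,n_r$,

$$\Gamma\Big(\sum_jn_j\Big)=\sum_j\Gamma(n_j)+\sum_{j<l}n_jn_l\ \ge\ \sum_j\Gamma(n_j)+\binom r2.\tag{3}$$

Fix an agent and omit her index. For $k=1,\dots,\bar k$, I assign each level-$k$ class $C$ a block $B^k(C)$ of $\Gamma(|C|)$ actions. Blocks at one level are disjoint, and each lies in the block of its parent class. The level-$0$ block is the whole action set.

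I also choose scores $\phi^k(b,c)$, where $c$ is a profile of rivals' level-$(k-1)$ classes. Write

$$\Phi^k(\tau,b):=\sum_c\phi^k(b,c)\big[\chi_\tau^k(c)-p(b)\mu_\tau^k(c)\big].$$

The required property is:

**(P)** *Within the level-$(k-1)$ block of type $\tau$, the maximizers of $\Phi^k(\tau,\cdot)$ are exactly the actions in her level-$k$ block.*

**Step 1: The first level.** Let the classes $C_1,\dots,C_r$ have interim values $v^1<\dots<v^r$. Order the actions in the theorem's hypothesis by increasing $p$, and assign consecutive blocks to $C_1,\dots,C_r$. There are enough actions by (3), since $\Gamma(2L)=L(2L+1)$.

For consecutive assigned actions $b,b^+$, define a cutoff $\gamma$. Take $\gamma=v^j$ if both belong to $C_j$. Take $\gamma\in(v^j,v^{j+1})$ if they belong to $C_j$ and $C_{j+1}$. Start with $\phi^1=1$ at the first action, and define the others by

$$\phi^1(b^+)\big(\gamma-p(b^+)\big)=\phi^1(b)\big(\gamma-p(b)\big).$$

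Then $\phi^1(b^+)>\phi^1(b)>0$. A type with value $v$ gains $(\phi^1(b^+)-\phi^1(b))(v-\gamma)$ by moving from $b$ to $b^+$. Her payoff thus rises strictly up to her block, is constant and positive on it, and falls strictly afterwards. Giving unassigned actions score zero establishes (P).

**Step 2: Higher levels.** Let $k\ge2$. Fix a level-$(k-1)$ class $C$, with interim value $v$ and subclasses $C_1,\dots,C_r$. For $b\in B^{k-1}(C)$, define the vectors

$$\omega_b(C_j):=\frac{\chi^k_{C_j}-p(b)\mu^k_{C_j}}{v-p(b)}.$$

Their coordinates sum to one. Hence any affine function of $\omega_b$ can be realized as $\Phi^k(\cdot,b)$ on $C$ by a choice of $\phi^k(b,\cdot)$.

Distinct subclasses have distinct pairs $(\mu^k,\chi^k)$, so their vectors coincide for at most one $b$. Discard the at most $\binom r2$ actions at which a coincidence occurs. By (3), at least $\sum_j\Gamma(|C_j|)$ actions remain.

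Now remove the subclasses one at a time. Each remaining action $b$ selects a remaining subclass whose vector $\omega_b$ is a vertex of the convex hull of the remaining subclasses' vectors. By the pigeonhole principle, some $C_j$ is selected at least $\Gamma(|C_j|)$ times. Give it exactly that many of these actions as its block, and remove both the subclass and the block. Enough actions remain to continue.

Renumber the subclasses in order of removal. For each $b\in B^k(C_j)$, the vertex property provides an affine function $\ell_b$ with

$$\ell_b(\omega_b(C_j))=1,\qquad\ell_b(\omega_b(C_l))<0\quad\text{for }l>j.$$

Choose scores so that $\Phi^k(\cdot,b)=\delta^j\ell_b(\omega_b(\cdot))$ on $C$, for a small $\delta>0$. Give actions in no level-$k$ block score zero.

Subclass $C_j$ earns $\delta^j$ on its own block. It earns a negative amount on earlier blocks, $O(\delta^{j+1})$ on later blocks, and zero on unassigned actions. For small $\delta$, (P) holds.

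**Step 3: The rule.** Let $c^{k-1}(a_{-i})$ be the profile of level-$(k-1)$ classes whose blocks contain the rivals' actions. Set

$$y(z^i\mid a):=\sum_{k=1}^{\bar k}\epsilon^k\,\phi_i^k\big(a_i,c^{k-1}(a_{-i})\big),$$

where a term is zero if $c^{k-1}(a_{-i})$ is undefined. Put the remaining probability on $0$. Every action has either $\phi_i^1>0$ or all scores zero, so this is an outcome rule for small $\epsilon>0$.

**Step 4: Every equilibrium reveals hierarchies.** Work in either game. Call $\sigma$ *truthful through level $k$* if every type's action lies in her level-$k$ block. For each type, fix an action $b(\tau)$ in her level-$\bar k$ block, and let

$$S(\sigma):=\sum_{i,\tau}D^y_{i,\tau,b(\tau)}(\sigma).$$

If $\sigma$ is truthful through level $\bar k$, then $S(\sigma)=0$ by (P).

Otherwise, let $k$ be the first level at which it is not truthful. Rivals are truthful through level $k-1$, so for $j\le k$ the $j$th term of a type's interim payoff from $b$ is $\epsilon^j\Phi^j(\tau,b)$. By (P), switching to $b(\tau)$ leaves the terms $j<k$ unchanged. It weakly raises the $k$th term for every type, and strictly raises it for at least one. Thus

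$$S(\sigma)\ge c\,\epsilon^k-O(\epsilon^{k+1})$$

for some $c>0$ independent of $\epsilon$. There are finitely many $\sigma$ in the two games, so one small $\epsilon$ makes all these sums positive.

An equilibrium satisfies $\sum_\sigma m(\sigma)S(\sigma)\le0$. It is therefore supported on profiles that are truthful through level $\bar k$. In both games, the same map from actions to blocks then recovers the hierarchies. By Theorem 1, some equilibria of the two games have the same action distribution. The laws of hierarchies agree. ■

### A.5 Proof of Proposition 1

Let $P$ be the law of $q_N$ and $\hat P$ its empirical distribution across markets. There are at most $(N+1)^{|X|}$ possible values of $q_N$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\hat P-P\|\le\sqrt{(N+1)^{|X|}/M}.$$

Since $0\le W_N^{y/s}\le\kappa^{-N}$, Lemma 1 gives, simultaneously for all $y$,

$$\|\hat q_y-q(m_N,y)\|\le\kappa^{-N}\|\hat P-P\|.\tag{4}$$

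The regret bound says that $m_N$, which depends on $y$, is an $\varepsilon_N$-equilibrium under $y$. Coverage follows from Markov's inequality.

Suppose $\lambda$ is not observationally equivalent to $\lambda_0$. By Theorem 1, under some $y$ their compact sets of equilibrium action distributions are disjoint. By compactness, the corresponding $\varepsilon$-equilibrium sets stay a fixed distance apart for all small $\varepsilon$. The right side of (4) tends to zero in probability, and $r\to0$. So $\lambda$ is excluded with probability tending to one. ■

### A.6 Proof of Proposition 2

Let $y_h,y_\ell$ be the sale probabilities at prices $1$ and $1/2$. The advantage of the high price at cost $c$ is

$$G(c):=y_h(1-c)-y_\ell(1/2-c).$$

Each algorithm charges both prices once per round until it commits. Let $\hat G_k(c)$ be the sample analog of $G(c)$ after $k$ rounds. Put $\rho_k:=\sqrt{\ln N/k}$ and $k^*:=\lfloor\ln N/\delta^2\rfloor$.

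The algorithm for cost $c$ monitors $\hat G_k(0)$ while $k\le k^*$, and $\hat G_k(c)$ afterwards. When the statistic exceeds $3\rho_k$ in absolute value, it commits to the indicated price until period $N$. After period $N$, it runs any Hannan-consistent bandit algorithm, so it has robust ANR.

**Regret.** By Hoeffding's inequality, with probability at least $1-2/N$ both sale frequencies are within $\rho_k$ of their means for all $k\le N/2$. Also, $|G(c)-G(0)|\le\delta\le\rho_k$ for $k\le k^*$. On this event, the statistic is always within $3\rho_k$ of $G(c)$.

Any commitment is then correct, and one occurs once $|G(c)|>6\rho_k$. Expected cumulative regret is zero if $G(c)=0$, and otherwise at most

$$\min\{N|G(c)|,\ 36\ln N/|G(c)|\}+3\le9\sqrt{N\ln N}.$$

**Indistinguishability.** Couple the two algorithms using the same sale draws. They act identically unless neither has committed by round $k^*$.

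Under the true rule, $G(0)=1/4$. Moreover, $k^*\ge\ln N/(2\delta^2)$, so $3\rho_{k^*}\le3\sqrt2\,\delta<1/8$. The statistic $\hat G_{k^*}(0)$ averages independent variables with range $3/2$. By Hoeffding's inequality, the probability of no commitment by round $k^*$ is at most

$$e^{-k^*/72}\le N^{-1/(144\delta^2)}.$$

The laws of $M$ markets are therefore within total variation distance $MN^{-1/(144\delta^2)}$. A test with both errors at most $1/4$ requires this distance to be at least $1/2$. ■
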